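# Energy-Programmed Chemical Boltzmann Machines Need Exponentially Many Species at Bulk Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a chemical Boltzmann machine have to be small? Can a test tube at equilibrium make the inferences that a few molecules can? We study detailed balanced reaction networks in ideal solution that receive the parameters of a Boltzmann machine as linear shifts of species energies, and report its averages through the same species. For a simple family of $N$-node machines, a network with at most one copy of each species reaches error $N^{-3}$ with polynomial size and mixing time. In bulk, error $N^{-2}$ requires $2^{\Omega(N)}$ species, and $2^N+O(N^2)$ suffice. For each fixed $\delta\in(0,1/2)$, we also construct machines of bounded degree and bounded weights for which a bulk network needs $2^{N^{\delta/250}}$ species to track the marginals within $1/2-\delta$ as the biases vary. Guessing achieves error $1/2$, and $O(N)$ species at single counts are exact. The bounds use no complexity-theoretic assumption.

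## 1 Introduction

A cell that infers the state of its surroundings must work with few molecules, and therefore with noise. Poole et al. [1] showed how to put this noise to use. Their edge species chemical Boltzmann machine (ECBM) is a chemical reaction network (CRN) that samples a Boltzmann machine (BM) at equilibrium, without fuel. Each parameter of the BM sets the energy of one species, and the mean count of that species is the statistic needed to train the parameter. The construction relies on every count being 0 or 1, and its authors ask whether their ideas extend to higher counts.

Much is known about what related networks can do. Shifting energies implements conditioning on mean values in any detailed balanced CRN [2]. Detailed balanced CRNs can produce any finitely supported distribution using a species for each outcome [3]. Deterministic CRNs can fit log-linear models, again with a species for each outcome [4], and driven ones can run belief propagation [5]. Known limits on equilibrium computation concern amplification [6] and crosstalk in self-assembly [7]. We know of no earlier superpolynomial lower bound on the number of species needed for equilibrium inference.

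We show that for detailed balanced networks programmed and read as the ECBM is, passing to high counts has an exponential cost. Specifically:

- There is a family of BMs that a single-copy network handles with polynomial size and mixing time, but on which a bulk network with error $N^{-2}$ needs $2^{\Theta(N)}$ species (Theorems 1–3). The cost therefore does not come from inference being computationally hard.
- There are sparse BMs on which no polynomial-size bulk network beats guessing by a constant in worst-case error. This holds even if the network is designed for one machine and only the biases vary (Theorem 4).
- If every species starts abundant and the network's parameters are polynomially bounded, these obstructions already apply at polynomial counts (Theorem 5).

Our methods come from lower bounds for linear programs [8–12], an area that has recently advanced further [13]. Theorem 2 adapts the disjointness argument of Fiorini et al. [9] and Braun et al. [10]. The closest precursor of Theorem 4 is the bound of Kothari, Meka and Raghavendra [12] for linear relaxations of parity equations. Two further steps are needed here. Lemma 1 handles the entropy of mixing with no bound on energies or concentrations. Section 5.3 compares a network with itself across many scales. This reaches error $1/2$, whereas simply treating the network as an approximate optimizer loses the gap at error $1/4$.

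## 2 Relevant Background

### 2.1 Boltzmann Machines and Inference Tasks:

A BM is a distribution $P(x)\propto e^{-E(x)}$ on $\{0,1\}^N$ with
$$E(x)=-\sum_{i<j}w_{ij}x_ix_j-\sum_i\theta_ix_i .$$
A **task** consists of a BM, a list $T=(T_1,\dots,T_K)$ of monomials $x_i$ or $x_ix_j$, and a set of **inputs** $h\in\mathbb R^K$. An input is added to the corresponding biases and weights, giving the BM $P_h(x)\propto P(x)e^{h\cdot T(x)}$. The desired output is
$$\langle T\rangle_{P_h}=\nabla\Lambda(h),\qquad \Lambda(h)=\log\langle e^{h\cdot T}\rangle_P .$$

### 2.2 Detailed Balanced CRNs at Low and High Counts:

A detailed balanced CRN has $M$ species with energies $G_1,\dots,G_M$, in units of $k_BT$. Its reactions are reversible, with rate constants in the ratio $e^{-\Delta G}$. In volume $V$, the counts $s$ have the stationary distribution [14]
$$\pi(s)\propto e^{-\mathcal G(s)},\qquad \mathcal G(s)=\sum_a\big[s_a(G_a-\log V)+\log s_a!\big],$$
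on the set $\Omega$ of states reachable from the initial state $s_0$.

By a **bulk** network we mean the deterministic mass-action model, started from concentrations $c_0>0$. Let $Q$ be the set of $c\ge0$ for which $c-c_0$ lies in the span of the reaction vectors. The equilibrium is the unique minimizer on $Q$ of
$$\Phi(c)=\sum_a c_a(G_a+\log c_a-1),$$
and all its coordinates are positive [15].

### 2.3 Programming by Energies:

An **energy-programmed network** is a detailed balanced CRN with a fixed initial condition, a real $K\times M$ matrix $A$, an offset $b\in\mathbb R^K$ and a gain $\beta>0$. On input $h$, its energies and its output are
$$G(h)=G-\beta A^{\mathsf T}h,\qquad y(h)=Ac(h)+b. \tag{1}$$
Here $c(h)$ is the bulk equilibrium. In the stochastic model it is replaced by $\langle s\rangle_\pi/V$. The **error** on a task is the supremum of $\|y(h)-\nabla\Lambda(h)\|_\infty$ over the inputs of the task.

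The same matrix appears twice in (1), so each statistic is read from the species whose energies its parameter controls. The ECBM has this form, with $V=\beta=1$, $b=0$ and $A$ selecting the ON species. Its error is zero. Reading the means of species that are energy clamped as in [2] is another instance. Our bulk lower bounds allow any reactions, molecularity, energies, initial concentrations, $A$, $b$ and $\beta$.

## 3 Bulk Constructions and a General Bound

### 3.1 The State Species Construction:

We first check that bulk networks can solve every task, so that the only question is size. As in [3,4], we use one species per state.

**Theorem 1.** *For every task and every $\varepsilon>0$, some energy-programmed bulk network with $2^N+K$ species has error at most $\varepsilon$.*

*Proof.* Take species $Z_x$ for $x\in\{0,1\}^N$ and $Y_1,\dots,Y_K$. For a positive integer $\beta$, use the reactions
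$$\beta Z_x+\sum_jT_j(x)Y_j\ \rightleftharpoons\ \beta Z_{x'}+\sum_jT_j(x')Y_j .$$
Set $G[Z_x]=E(x)$ and $G[Y_j]=-\beta h_j$, and output the concentrations $y_j$. Start from $(\beta p,\langle T\rangle_p)$ with $p$ uniform. Then $Q$ consists of the points of this form for all distributions $p$, and
$$\Phi=\beta D_{KL}(p\,\|\,P_h)+\sum_j(y_j\log y_j-y_j)+\text{const}.$$
The sum lies in $[-K,0]$, so the minimizer has $D_{KL}(p\,\|\,P_h)\le K/\beta$. By Pinsker's inequality the error is at most $\sqrt{K/(2\beta)}$. Take $\beta$ large. ∎

### 3.2 What One Species Can Contribute:

Fix an energy-programmed bulk network and write $\Phi_h$ for its free energy on input $h$. Define
$$F(h)=h\cdot b-\frac1\beta\Big(\min_Q\Phi_h-\min_Q\Phi_0\Big).$$
This is a maximum of affine functions of $h$, with a unique maximizer $c(h)$ that depends continuously on $h$. Hence $F$ is convex, $F(0)=0$ and $\nabla F=y$. If the error is at most $\varepsilon$ along the segment from $h$ to $k$, integration gives
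$$|(F-\Lambda)(h)-(F-\Lambda)(k)|\le\varepsilon\|h-k\|_1. \tag{2}$$

We will study the gap between $F$ and its tangent planes,
$$D(h,k)=F(h)-F(k)-(h-k)\cdot y(k).$$
Substituting the definitions gives $\beta D(h,k)=\Phi_h(c(k))-\Phi_h(c(h))$. This is the free energy dissipated when the input is switched from $k$ to $h$. Since $\nabla\Phi_h(c(h))$ is orthogonal to $c(k)-c(h)$, it splits into one nonnegative term per species:
$$D(h,k)=\frac1\beta\sum_{a=1}^M\psi\big(c_a(k),c_a(h)\big),\qquad \psi(u,v)=u\log\frac uv-u+v\ge0. \tag{3}$$
The next lemma is a chemical analogue of the hyperplane separation bound for linear programs (see [16]).

**Lemma 1.** *Let $(h_r)$ and $(k_z)$ be finite families of inputs, and suppose $D(h,k)\le\Delta$ for all $h,k$ in their union. Let $0<\rho\le\omega$, and let real numbers $W(r,z)$ satisfy*
$$\sum_{r,z}|W(r,z)|\le\omega,\qquad \sum_{r\in U,\,z\in U'}W(r,z)\ge-\rho\quad\text{for all sets }U,U'.$$
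*Then*
$$\sum_{r,z}W(r,z)D(h_r,k_z)\ge-20M\Delta\,\omega^{2/3}\rho^{1/3}.$$

*Proof.* Fix a species, and let $p\le q$ be its smallest and largest concentrations over all these inputs. By (3),
$$(q-p)\log(q/p)=\psi(p,q)+\psi(q,p)\le2\beta\Delta .$$
Cut $[p,q]$ into $m$ equal steps on the linear scale, and also into $m$ equal steps on the logarithmic scale. Together the cuts give at most $2m$ intervals. On $[p,q]^2$ we have
$$|\partial\psi/\partial u|\le\log(q/p),\qquad |\partial\psi/\partial\log v|\le q-p.$$
So $\psi/\beta$ varies by at most $4\Delta/m$ on a product of two intervals.

The intervals partition the pairs $(r,z)$ into at most $4m^2$ product sets. On each one, replace this species' term in (3) by its minimum, which lies in $[0,\Delta]$. The species therefore contributes at least $-4m^2\Delta\rho-4\Delta\omega/m$. Choose $m=\lceil(\omega/\rho)^{1/3}\rceil\le2(\omega/\rho)^{1/3}$ and sum over species. ∎

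## 4 An Exponential Advantage for Low Counts

### 4.1 An Easy Task That Is Hard in Bulk:

Let $P$ be uniform and let $T$ list all $x_i$ and $x_ix_j$, so that an input is a complete set of parameters. Put $\lambda=30N$. The **competition task** has two kinds of input for each $B\subseteq[N]$ and $0\le\tau\le\lambda$.

- *Pinning:* $\theta_i=\tau$ for $i\in B$ and $\theta_i=-\tau$ otherwise. All weights are zero.
- *Competition:* $\theta_i=\tau$ for $i\in B$ and $w_{ij}=-\tau$ for distinct $i,j\in B$. All other parameters are zero.

**Theorem 2.** *Every energy-programmed bulk network with error at most $N^{-2}$ on the competition task has $2^{\Omega(N)}$ species.*

We use Razborov's corruption lemma [17], in the form of [10, Lemma 4]. Let $N'=4\ell-1$. For $j=0,1$, let $\nu_j$ be the uniform distribution on pairs of $\ell$-subsets of $[N']$ that share exactly $j$ elements. There is a constant $\kappa>0$ such that, for large $N'$, every product set satisfies
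$$\nu_1(U\times U')-\tfrac12\nu_0(U\times U')\ge-2^{-\kappa N'}. \tag{4}$$

*Proof of Theorem 2.* Let $N$ be large and choose $N'=4\ell-1$ between $N-3$ and $N$. For $\ell$-subsets $B,B'$ of $[N']$, let $h_B$ be the competition input and $k_{B'}$ the pinning input, both with $\tau=\lambda$. Identifying states with sets,
$$P_{h_B}(x)=\frac{e^{-\lambda q(|x\cap B|)}}{Z},\qquad q(j)=\frac{(j-1)(j-2)}2,\qquad 1\le Z\le2^N .$$

If $F$ were equal to $\Lambda$, then $D(h_B,k_{B'})$ would equal
$$D_{KL}(P_{k_{B'}}\,\|\,P_{h_B})=\lambda\big\langle q(|x\cap B|)\big\rangle_{P_{k_{B'}}}+\log Z-H(P_{k_{B'}}),$$
where $H$ is entropy. The pinned machine differs from $B'$ with probability at most $Ne^{-\lambda}$. So this quantity is within $N=\lambda/30$ of $\lambda q(|B\cap B'|)$.

The segments from $0$ to these inputs belong to the task. By (2) and the error bound at $k_{B'}$, replacing $\Lambda$ by $F$ changes the quantity by at most
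$$2N^{-2}\big(\|h_B\|_1+\|k_{B'}\|_1\big)=2N^{-2}\lambda\Big(\tfrac{\ell(\ell+1)}2+N\Big)\le\lambda/15 .$$
Hence $D(h_B,k_{B'})\ge9\lambda/10$ when the sets are disjoint, and $D(h_B,k_{B'})\le\lambda/10$ when they share one element. For $W=\nu_1-\frac12\nu_0$ we obtain $\sum WD\le-7\lambda/20$.

On the task we have $\|y\|_\infty\le2$. So $D(h,k)\le4(\|h\|_1+\|k\|_1)\le\lambda N^2$ for any two of our inputs. Lemma 1 and (4) now give $M=\Omega(2^{\kappa N'/3}/N^2)$. ∎

### 4.2 The Serial Edge Species Construction:

The ECBM solves the competition task exactly with $N(N+1)$ species, but with exponentially many reactions. A serial version is efficient in species, reactions and time together.

**Theorem 3.** *There is an energy-programmed stochastic network with error at most $N^{-3}$ on the competition task in which every count is 0 or 1. It has $O(N^4)$ species and reactions, molecularity at most 3, and rate constants at most 1. Its mixing time is polynomial in $N$, uniformly over the inputs of the task.*

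*Proof.* Write $w_{ii}=\theta_i$, and put
$$m=30N^2,\qquad L=mN,\qquad \eta=\frac1{e(L+1)N^4}.$$
Note that $\sum_j|w_{ij}|\le m$ for each $i$. We use node species $X_i^{ON/OFF}$ and control species $C$ and $C_{i,t}$ for $0\le t\le L$. We also use $m$ edge pairs $W_{ijk}^{ON/OFF}$, $k\in[m]$, for each unordered pair $\{i,j\}$, including $i=j$. Number the pairs $(k,j)$ lexicographically by $t=1,\dots,L$. The reactions are
$$
\begin{aligned}
C+X_i^{OFF}&\rightleftharpoons C_{i,0},\qquad C_{i,L}\rightleftharpoons C+X_i^{ON},\\
C_{i,t-1}+W_{iik}^{OFF}&\rightleftharpoons C_{i,t}+W_{iik}^{ON}&&(j=i),\\
C_{i,t-1}+X_j^{OFF}&\rightleftharpoons C_{i,t}+X_j^{OFF}&&(j\ne i),\\
C_{i,t-1}+X_j^{ON}+W_{ijk}^{OFF}&\rightleftharpoons C_{i,t}+X_j^{ON}+W_{ijk}^{ON}&&(j\ne i).
\end{aligned}
$$
The only nonzero energies are $G[W_{ijk}^{ON}]=-w_{ij}/m$ and $G[C_{i,t}]=\log(1/\eta)$. Rate constants are $\min(1,e^{-\Delta G})$. Start in volume 1 with one $C$ and one of each OFF species. The output for $x_ix_j$ is the mean count of $W_{ijk}^{ON}$ averaged over $k$, so (1) holds with $\beta=1$.

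The reachable states form a hypercube whose edges are subdivided into paths with $L+1$ interior states. At a vertex $x$, the species $C$ is present and $W_{ijk}^{ON}$ has count $x_ix_j$. Scale the stationary weights $\varpi$ so that $\varpi(x)=P_h(x)$.

A path consists of $m$ rounds. Each round changes the energy by the same amount, and within a round the energy moves by at most 1. If $x$ is the more probable endpoint, it follows that:

1. every interior state has weight at most $e\eta P_h(x)$;
2. for every state $s$ on the path, all states between $x$ and $s$ have weight at least $\eta e^{-2}\varpi(s)$.

By the first property, the interior states have total weight at most $e\eta(L+1)N=N^{-3}$. This proves the error bound.

For a function $\varphi$ on states, the Dirichlet form is
$$\mathcal E=\sum_{\{s,s'\}\text{ adjacent}}\min(\varpi(s),\varpi(s'))\,(\varphi(s)-\varphi(s'))^2 .$$
By the second property and Cauchy–Schwarz,
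$$\varpi(s)(\varphi(s)-\varphi(x))^2\le\Gamma\,\mathcal E_{\rm path},\qquad \Gamma=e^2(L+2)/\eta, \tag{5}$$
where $\mathcal E_{\rm path}$ is the part of $\mathcal E$ on that path. Taking $s$ to be the other endpoint shows that the Dirichlet form of Gibbs sampling for $P_h$ is at most $\Gamma\mathcal E$. Gibbs sampling has relaxation time $O(\log N)$ on this task (Appendix 8.1). With $\bar\varphi=\langle\varphi\rangle_{P_h}$, we get
$$\sum_xP_h(x)(\varphi(x)-\bar\varphi)^2=O(\Gamma\log N)\,\mathcal E .$$
By (5) and the first property, the corresponding sum over interior states is at most $2(L+1)\Gamma\mathcal E$ plus $2N^{-3}$ times the sum over vertices. The relaxation time of the CRN is therefore polynomial. So is $\log(1/\min_s\pi(s))$, and hence so is the mixing time [18]. ∎

## 5 A Sparse Machine on Which Small Bulk Networks Cannot Beat Guessing

Theorem 2 asks one network to serve many weight matrices at high precision. We now fix the weights and allow nearly the largest meaningful error. The constant output $1/2$ always has error at most $1/2$.

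**Theorem 4.** *For every $\delta\in(0,1/2)$ there are BMs with arbitrarily large $N$, degree at most 11, and weights and biases of size $O(\log(1/\delta))$, with the following property. Consider the task of reporting the marginals of the visible nodes when each of their biases is changed by an arbitrary amount in $[-1,1]$. Every energy-programmed bulk network with error at most $1/2-\delta$ on this task has at least $2^{N^{\delta/250}}$ species.*

The ECBM solves the same task exactly with at most $13N$ species, $O(N)$ reactions and bounded molecularity.

In this section we use spins $\sigma=2x-1$, with fields $h\in[-\frac12,\frac12]^K$ on the visible spins. Replacing $(A,b)$ by $(2A,2b-\mathbf 1)$ preserves (1), and the permitted error becomes $1-2\delta$.

### 5.1 Parity Equations:

Write $\chi_S(z)=\prod_{i\in S}z_i$. We use the following theorem of Grigoriev [19] and Schoenebeck [20]. For some constant $\alpha>0$ and all large $n$, there is a list of $\Theta(n)$ equations $\chi_C(z)=\epsilon_C$, with $C\subseteq[n]$, $|C|=3$ and $\epsilon_C=\pm1$, such that:

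- every $z\in\{\pm1\}^n$ violates at least a quarter of the equations;
- for $d=\lceil\alpha n\rceil$, some linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2d$ has $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\chi_C=\epsilon_C$ for every equation, and is nonnegative on nonnegative functions of at most $2d$ variables.

After negating variables, we may assume that the all-ones assignment violates the fewest equations. Let $v\ge1/4$ be the fraction it violates.

Put $\mu=\sum_{|S|\le2d}(\tilde{\mathbb E}\chi_S)\chi_S$. Under the uniform distribution, $\mathbb E[\mu p]=\tilde{\mathbb E}p$ whenever $p$ has degree at most $2d$. Since $1\pm\chi_S\ge0$, each coefficient of $\mu$ lies in $[-1,1]$, so $|\mu|\le2^n$.

Let $m=n^{12}$. For $r\in[m]^n$ and an array $z\in\{\pm1\}^{n\times m}$, write $z_r=(z_{1,r_1},\dots,z_{n,r_n})$.

**Lemma 2.** *For large $n$, independent uniform $r$ and $z$, and all sets $U,U'$,*
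$$\mathbb E\big[\mathbf 1_U(r)\,\mathbf 1_{U'}(z)\,\mu(z_r)\big]\ge-n^{-d}.$$

This is a variant of the junta approximation in [12]. Appendix 8.2 gives a direct proof.

### 5.2 The Machine:

Put $L=\lceil4/\delta\rceil$ and $t=m^{L+1}$, and let $J=O(\log(1/\delta))$ be sufficiently large. An **address** is a string in $[m]^L$. For each equation, and each assignment of addresses to its three variables, create $t$ **checks**. Each check $\gamma$ has one visible spin $\sigma_\gamma$.

For each variable $i$ and address $p$, create a **cloud** of $2(1+n_i)m^{2L}t$ hidden spins, where $n_i$ is the number of equations containing $i$. Couple these spins ferromagnetically with strength $J$ along a 3-regular expander. Each check selects one spin from each of its three clouds. The clouds are large enough that no spin need be selected twice.

Let $g\in\{\pm1\}^4$ list a check's three selected spins and its visible spin. For each of the eight vectors $f\in\{\pm1\}^4$ with product $+1$, add a hidden node $x_f\in\{0,1\}$ with energy
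$$-Jx_f\,(f\cdot g-3).$$
These nodes encourage the visible spin to equal the product of the selected spins.

The resulting BM has degree at most 11 and parameters of size $O(J)$. It has $N=O(nm^{3L}t)=O(n^{48L+13})$ nodes. Since $48L+13\le223/\delta$, we have $N^{\delta/250}\le n$ for large $n$.

If $\xi$ assigns a sign to each cloud, let $\xi_\gamma$ be the product of the signs of the three clouds of check $\gamma$.

**Lemma 3.** *For large $n$, every input with $\|h\|_\infty\le1/2$ and $\|h\|_1=t$ satisfies*
$$\Big|\Lambda(h)-\max_\xi\sum_\gamma h_\gamma\xi_\gamma\Big|\le\delta t/8 .$$

The proof is a Peierls argument, given in Appendix 8.3.

### 5.3 Comparing the Network Across Scales:

A **window** $u$ of level $\ell\in\{0,\dots,L\}$ specifies a prefix $u_i\in[m]^\ell$ for each variable. It contains the checks whose three addresses extend the specified prefixes. Let $|u|$ be the number of these checks.

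Define two inputs that vanish outside the window. At a check $\gamma$ of equation $C$ inside it, they are
$$h^+(u,\xi)_\gamma=\frac t{|u|}\,\xi_\gamma,\qquad h^-(u,\xi)_\gamma=\frac t{|u|}\,\epsilon_C\,\xi_\gamma .$$
Both have $\ell_1$ norm $t$ and entries of size $O(1/n)$. The fields of $h^+$ can all be satisfied together, while those of $h^-$ are frustrated. Let $F_\ell^\pm$ be the mean of $F(h^\pm(u,\xi))$ over uniform $\xi$ and uniform windows of level $\ell$.

We will see that an accurate network separates $F_\ell^+$ from $F_\ell^-$, while a small network cannot place $F_{\ell+1}^-$ much below $F_\ell^+$. These two facts cannot both hold for many levels.

*Proof of Theorem 4.* Suppose that $n$ is large, $M\le2^n$, and the error in the spin averages is at most $1-2\delta$. Then $\|y(h)\|_\infty\le2-2\delta$ on all inputs.

*Step 1: accuracy.* For $h^+$, the maximum in Lemma 3 is $t$. For $h^-$ it is $(1-2v)t$. To see this, choose for each variable an independent uniform address extending its prefix. For any cloud signs, the sum in Lemma 3 is $t$ times the expected value of the average of $\epsilon_C\chi_C$ over the equations, at a random assignment to the $n$ variables. This average is always at most $1-2v$, and the signs $\xi$ attain that value.

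Also $\|h^+-h^-\|_1=2vt$. Lemma 3 and (2) give
$$F(h^+)-F(h^-)\ge2vt-\frac{\delta t}4-(1-2\delta)\,2vt\ge\frac{3\delta t}4 .$$
Therefore, at every level,
$$F_\ell^+\ge F_\ell^-+3\delta t/4. \tag{6}$$

*Step 2: size.* Fix $\ell<L$. Choose independently and uniformly a window $u$ of level $\ell$, cloud signs $\xi$, and $r,z$ as in Lemma 2. Let $ur$ be the window obtained by appending $r_i$ to each $u_i$. Writing $p_{\ell+1}$ for the $(\ell+1)$st symbol of the address $p$, set
$$\zeta_{i,p}=z_{i,p_{\ell+1}}\,\xi_{i,p},\qquad h=h^-(ur,\xi),\qquad k=h^+(u,\zeta).$$

For fixed $(u,\xi)$, the input $h$ depends only on $r$, and $k$ depends only on $z$. Any two of these inputs are at $\ell_1$ distance at most $2t$, so $D\le8t$ between them. Apply Lemmas 1 and 2 with $W(r,z)=\mu(z_r)/(m^n2^{nm})$ and $\omega=2^n$. Averaging over $(u,\xi)$ gives
$$\mathbb E[\mu(z_r)D(h,k)]\ge-160\,Mt\,2^{2n/3}n^{-d/3}\ge-\delta t/4, \tag{7}$$
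because $d\ge\alpha n$ and $n$ is large.

*Step 3: evaluating (7).* Given $(u,\xi,r)$, the vector $z_r$ is uniform. Since $\mathbb E\mu=1$, we have $\mathbb E[\mu(z_r)F(h)]=F_{\ell+1}^-$. The variables $(u,\zeta,r,z)$ are also independent and uniform, so $\mathbb E[\mu(z_r)F(k)]=F_\ell^+$.

For the remaining term of $D$, fix $(u,\zeta)$. This fixes $k$ and $y(k)$. At a check of equation $C$ in the window $ur$ we have $\xi_\gamma=\chi_C(z_r)\zeta_\gamma$. Since $\epsilon_C\,\mathbb E[\mu\chi_C]=1$,
$$\mathbb E_z[\mu(z_r)\,h]=h^+(ur,\zeta).$$
Each check of $u$ lies in $ur$ with probability $m^{-3}$, and $|ur|=m^{-3}|u|$. Averaging over $r$ therefore gives exactly $k$. Thus $\mathbb E[\mu(z_r)(h-k)\cdot y(k)]=0$, and (7) becomes
$$F_{\ell+1}^-\ge F_\ell^+-\delta t/4. \tag{8}$$

*Step 4: iteration.* By (6) and (8), $F_{\ell+1}^+\ge F_\ell^++\delta t/2$. The input $h^+$ has mean zero, so convexity gives $F_0^+\ge F(0)=0$. Hence $F_L^+\ge L\delta t/2\ge2t$. But $F(h)\le(2-2\delta)\|h\|_1$ on all inputs, which is a contradiction. So $M>2^n\ge2^{N^{\delta/250}}$. ∎

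## 6 How Many Molecules Make a Bulk?

The lower bounds might seem to require astronomically large counts. When all species start abundant, as in the dense configurations of Doty [21], polynomial counts are enough.

**Theorem 5.** *Consider an energy-programmed stochastic network in volume $V$, on a given input, and put $c_0=s_0/V$. Suppose that $R\ge2$ bounds:*

- *the number of species, and the number of molecules on either side of a reaction;*
- *the absolute values of the energies and of the entries of $A$;*
- *every $1/c_{0,a}$, and every coordinate of every point of $Q$.*

*If $V\ge R^{12}$, each output differs from that of the corresponding bulk network by $O(1/R)$.*

*Proof.* Let $c$ be the bulk equilibrium. We first find a reachable state near $Vc$. Put $\tau=2R^3/V$ and $c'=(1-\tau)c+\tau c_0$. Every coordinate on the segment from $s_0$ to $Vc'$ is at least $2R^2$.

By reversibility, we can write $V(c'-c_0)=\sum_jt_j\Delta_j$ with $t_j\ge0$, using at most $M$ reaction vectors $\Delta_j$. As $u$ increases from 0 to 1, fire reaction $j$ each time $\lfloor ut_j\rfloor$ increases. Each coordinate stays within $R^2$ of the segment, so every firing has enough reactants. The final state $s^*$ satisfies
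$$\|s^*/V-c\|_\infty\le\eta:=3R^4/V .$$

On $[0,R]$, the function $u\log u-u$ changes by at most $\eta(1+\log(R/\eta))$ over an interval of length $\eta$. Therefore
$$\Phi(s^*/V)-\Phi(c)=O\big(R^5(R+\log V)/V\big)=O(R^{-6}).$$

Stirling's bounds give $0\le\mathcal G(s)-V\Phi(s/V)\le M(1+\log(RV))$ on $\Omega$. Moreover,
$$\langle\mathcal G\rangle_\pi=H(\pi)-\log\sum_{s\in\Omega}e^{-\mathcal G(s)}\le M\log(RV+1)+\mathcal G(s^*).$$
Combining these estimates gives $\langle\Phi(s/V)\rangle_\pi-\Phi(c)=O(R^{-6})$.

The function $\Phi$ is $1/R$-strongly convex on $Q$, so $\|\langle s\rangle_\pi/V-c\|_2=O(R^{-5/2})$. Each row of $A$ has Euclidean norm at most $R^{3/2}$, and the claim follows. ∎

Suppose these hypotheses hold on all inputs, with $R\ge N^3$ and $N$ large. Then the species bound of Theorem 2 applies to stochastic networks with error $N^{-2}/2$, and that of Theorem 4 applies to those with error $1/2-2\delta$.

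## 7 Discussion

We have compared energy-programmed equilibrium networks at the two extremes of molecular count. Table 1 collects the results.

| Task | Counts | Error | Species |
|---|---|---|---|
| Any | bulk | any $\varepsilon>0$ | at most $2^N+K$ |
| Competition | bulk | $N^{-2}$ | $2^{\Omega(N)}$ |
| Competition | 0 or 1 | $N^{-3}$ | $O(N^4)$, with polynomial mixing time |
| Sparse machine | bulk | $1/2-\delta$ | at least $2^{N^{\delta/250}}$ |
| Sparse machine | 0 or 1 | 0 | at most $13N$, by [1] |

**Table 1.** Numbers of species that are sufficient or necessary for $N$-node machines.

Equation (3) explains the difference. The ECBM maintains nonlinear relations, such as an edge count being the product of two node counts, through restrictions on which states are reachable. In bulk only linear constraints survive. Each species then interacts with a change of input through a single concentration, and Lemma 1 limits what one such number can do.

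The lower bounds depend on the interface (1) and on ideal solutions. They do not cover driven networks, readout through unrelated species, nonlinear encodings of the parameters, or tasks that only clamp nodes to 0 or 1. Nor do they cover designs in which a few rare molecules control many abundant ones. An efficient high-count chemical Boltzmann machine must leave the model in some such way.

Theorem 2 is tight up to the constant in its exponent, and the error threshold $1/2$ in Theorem 4 is optimal. We have not optimized the exponent $\delta/250$, and we make no claim that the ECBM mixes quickly on the sparse machine. It remains open whether one sparse, rapidly mixing BM can force $2^{\Omega(N)}$ bulk species at constant error.

## References

1. W. Poole, A. Ortiz-Muñoz, A. Behera, N. S. Jones, T. E. Ouldridge, E. Winfree, M. Gopalkrishnan. Chemical Boltzmann machines. DNA 23, 2017. arXiv:1707.06221.
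2. W. Poole, T. Ouldridge, M. Gopalkrishnan, E. Winfree. Detailed balanced chemical reaction networks as generalized Boltzmann machines. arXiv:2205.06313, 2022.
3. D. Cappelletti, A. Ortiz-Muñoz, D. F. Anderson, E. Winfree. Stochastic chemical reaction networks for robustly approximating arbitrary probability distributions. *Theoret. Comput. Sci.*, 2020.
4. M. Gopalkrishnan. A scheme for molecular computation of maximum likelihood estimators for log-linear models. DNA 22, 2016.
5. N. Napp, R. P. Adams. Message passing inference with chemical reaction networks. NIPS, 2013.
6. H. Akef, C.-Y. Sung, A. Vanguri, D. Soloveichik. Amplification at equilibrium: structural and thermodynamic limitations, and implementation. arXiv:2604.04285, 2026.
7. E. Crawley, Q.-Z. Zhu, M. P. Brenner. Fundamental scaling constraints for equilibrium molecular computing. arXiv:2509.20526, 2025.
8. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.
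9. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 2015.
10. G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). arXiv:1204.0957.
11. S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 2016.
12. P. K. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. STOC, 2017.
13. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
14. D. F. Anderson, G. Craciun, T. G. Kurtz. Product-form stationary distributions for deficiency zero chemical reaction networks. *Bull. Math. Biol.*, 2010.
15. F. Horn, R. Jackson. General mass action kinetics. *Arch. Ration. Mech. Anal.*, 1972.
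16. T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 2017.
17. A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.
18. D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
19. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 2001.
20. G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS, 2008.
21. D. Doty. Timing in chemical reaction networks. SODA, 2014.
22. M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.
23. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
24. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
25. B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.

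## 8 Appendix

### 8.1 Gibbs Sampling on the Competition Task:

Let each node update at rate 1. We couple two copies of the chain so that they agree with probability at least $3/4$ after time $O(\log N)$. This bounds both the mixing time and the relaxation time by $O(\log N)$ [18].

Nodes without neighbors can be made to agree at their first update. This handles the pinning inputs, and the nodes outside $B$ in a competition input.

A node of $B$ that updates while $j$ other nodes of $B$ are ON is set to ON with probability $p_j=1/(1+e^{\tau(j-1)})$. This is nonincreasing in $j$, and $p_1=1/2$. The number of ON nodes in $B$ is a birth–death chain with drift
$$a_j=(|B|-j)p_j-j(1-p_{j-1}),\qquad a_j-a_{j+1}\ge p_j+(1-p_j)=1.$$
Run the two copies independently until these numbers agree. The numbers cannot cross without meeting, so their expected difference at time $t$ is at most $Ne^{-t}$.

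Once both numbers equal $j$, match the ON nodes of one copy with those of the other, and likewise the OFF nodes. Match a node with itself wherever the copies agree. Update matched nodes together with the same outcome, so that the numbers remain equal. If the copies differ at $2q>0$ nodes, then $j\ge1$. The number $q$ never increases, and it falls by one at rate $q(1-p_{j-1}+p_j)\ge q/2$. The copies therefore agree after a further time $O(\log N)$.

### 8.2 Proof of Lemma 2:

We partition $U$ by the density-restoring procedure of [22,23]. While the remaining set has density at least $m^{-d/2}$, choose a maximal $I\subseteq[n]$ such that some value of $r_I$ has probability at least $m^{-|I|/2}$ on that set. Remove the elements with this value as one part.

The part has density between $m^{-(|I|+d)/2}$ and $m^{-|I|}$, so $|I|\le d$. By maximality, for each nonempty $S$ disjoint from $I$, every value of $r_S$ has probability at most $m^{-|S|/2}$ on the part. The set left at the end contributes at least $-2^nm^{-d/2}$ to the expectation.

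For each part, split $U'$ into at most $2^d$ pieces according to the signs $(z_{i,r_i})_{i\in I}$. Pieces of density below $2^{-n^2}$ contribute at least $-4^n2^{-n^2}$ in total.

Now take $r$ uniform on a part and $z$ uniform on one of its remaining pieces. For nonempty $S$ disjoint from $I$, the polynomial $p(z)=\mathbb E_r\chi_S(z_r)$ has degree $|S|$. Its coefficients are the probabilities of the values of $r_S$. Hence $\|p\|_2^2\le m^{-|S|/2}$, where norms refer to the uniform measure on all arrays. The hypercontractive inequality [24] states that $\|p\|_q\le(q-1)^{\deg p/2}\|p\|_2$ for $q\ge2$. With $q=n^2$, Hölder's inequality gives
$$|\mathbb E\chi_S(z_r)|\le2\|p\|_q\le2n^{|S|}m^{-|S|/4}=2n^{-2|S|}.$$
For large $n$, these bounds sum to at most 1 over all nonempty $S$.

Restrict $\mu$ to the fixed signs on $I$, and expand the restriction as $\sum_S\mu_S\chi_S$. For $|S|\le d$, the indicator of those signs times $1\pm\chi_S$ is a nonnegative function of at most $2d$ variables. So $|\mu_S|\le\mu_\emptyset$, and the terms with $|S|\le d$ have a nonnegative total expectation. The other coefficients are at most $2^n$ in absolute value, so their terms contribute at least $-2\cdot4^nn^{-2d}$.

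Adding the three contributions, the expectation in Lemma 2 is at least
$$-2^nn^{-6d}-4^n2^{-n^2}-2\cdot4^nn^{-2d}\ge-n^{-d}$$
for large $n$. ∎

### 8.3 Proof of Lemma 3:

We work under $P$, with no input. Summing over a check's eight hidden nodes gives the factor $\prod_f(1+e^{J(f\cdot g-3)})$.

- If $g$ has product $+1$, the values of $f\cdot g$ are $4$, $-4$ and six zeros. The factor is at least $e^J$.
- If $g$ has product $-1$, the values are $2$ and $-2$, four times each. The factor is at most $256$.

The factor depends only on the product, so summing over the visible spin as well gives a constant. Thus the clouds are independent ferromagnets. Each visible spin equals the product of its selected spins, except for an independent error of probability at most $256e^{-J}$.

Let $\xi$ list the majority signs of the clouds, breaking ties by a fixed spin of each cloud. Call a cloud spin *defective* if it disagrees with this sign. Call a visible spin defective if it has an error. By the symmetry of flipping a whole cloud, $\xi$ is uniform and independent of the set of defects. Put $\eta=\delta/128$. We claim that, for a suitable $J=O(\log(1/\delta))$, every set $S$ of spins satisfies
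$$P(\text{all spins of }S\text{ are defective})\le\eta^{|S|}. \tag{9}$$

By independence, it is enough to treat a nonempty $S$ within one cloud. There is a constant $\alpha'>0$ such that, for every large even size, some 3-regular graph has at least $\alpha'|B|$ edges leaving each set $B$ of at most half its vertices [25]. These are the expanders we use.

If all of $S$ is defective, let $B$ be the union of the connected components of defects that meet $S$. Flipping $B$ multiplies the probability of the state by at least $e^{2\alpha'J|B|}$. So a given $B$ occurs with probability at most $e^{-2\alpha'J|B|}$. There are at most $8^j$ candidates of size $j$, since a breadth-first search from $S$ describes $B$ with three bits per vertex. Summing over $j\ge|S|$ gives at most $(16e^{-2\alpha'J})^{|S|}$ for large $J$, which proves (9).

Let $Y=\sum_\gamma2|h_\gamma|\,Y_\gamma$, where $Y_\gamma$ counts the defects among the four spins of check $\gamma$. Then
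$$\Big|h\cdot\sigma-\sum_\gamma h_\gamma\xi_\gamma\Big|\le Y,\qquad \langle Y\rangle\le8\eta t .$$
Different checks use different spins. Expanding $e^Y$ as a product over spins and applying (9) gives
$$\langle e^Y\rangle\le\prod_\gamma\big(1+\eta(e^{2|h_\gamma|}-1)\big)^4\le e^{16\eta t},$$
where we used $e^u-1\le2u$ on $[0,1]$. So $\Lambda(h)$ exceeds the maximum in Lemma 3 by at most $16\eta t=\delta t/8$.

For the lower bound, restrict to the event that $\xi$ equals a fixed maximizer. This event has probability $2^{-nm^L}$ and is independent of $Y$. By Jensen's inequality, $\Lambda(h)$ falls short of the maximum by at most
$$8\eta t+nm^L=\Big(\frac\delta{16}+\frac nm\Big)t\le\frac{\delta t}8$$
for large $n$. ∎
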